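# Multi-armed Bandits: Competing with Optimal Sequences Is as Hard as Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the multi-armed bandit problem with mean losses that change over time, where the player competes with the best action of every round. Sublinear regret requires some limit on the variation of the means. Variation can be measured in many ways, and these have been analyzed one at a time. We treat them together, and assume only that the variation does not grow when the means are passed through a 1-Lipschitz map.

Our main result identifies the minimax regret with an offline quantity: the risk of denoising a mean sequence, divided by its amplitude. For any fixed number of arms, the regret can be sublinear exactly when this quantity is sublinear. If the constraint on the means is convex, the two agree up to logarithmic factors. In that case neither the order of the rounds, nor the bandit feedback, nor the need to act online affects the rate. We then show that the optimal rate requires no prior knowledge of the variation, whenever the variation is a monotone norm of the differences between rounds. Both the equality of rates and the adaptivity can fail without convexity.

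## 1 Introduction

In the Multi-Armed Bandit (MAB) problem, a player chooses one of $k$ actions (arms) in each of $T$ rounds and sees the loss of that action alone. When the mean losses change with time, the natural benchmark is the optimal sequence, which plays the best arm of every round. The excess loss over this benchmark is the *dynamic regret*, and in the worst case it is linear in $T$.

Anava and Karnin [1] asked when one can do better. They worked with the variation of Besbes, Gur and Zeevi [6],
$$\mathcal V_T=\sum_{t=2}^T\max_i|\mu_t(i)-\mu_{t-1}(i)|,\tag{1}$$
where $\mu_t(i)$ is the mean loss of arm $i$ in round $t$. For two arms they obtained $o(T)$ regret whenever $\mathcal V_T=o(T)$, without knowing $\mathcal V_T$. The optimal rate $\sqrt{kT}+(k\mathcal V_T)^{1/3}T^{2/3}$ has since been attained without that knowledge, up to logarithmic factors [8, 21].

This settles the question for one parameter. But (1) regards an environment that alternates between two states as maximally hard, although it is easy to learn. One may prefer to compare each round with the same hour of other days, to count switches, or to compare rounds with similar side information. We look for a rule that gives the regret under all such choices.

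**Theorem** (Informal). *Fix the number of arms. Let $K$ be any set of mean sequences that is closed under 1-Lipschitz maps of the values. Let $\Psi$ be the largest ratio, over amplitudes $\Delta$, between the minimax risk of denoising the members of $K$ of amplitude $\Delta$, and $\Delta$ itself.*

1. *The minimax regret is $o(T)$ if and only if $\Psi=o(T)$.*
2. *If $K$ is convex, the minimax regret is $\tilde\Theta(\Psi)$.*
3. *If the variation is any monotone norm of the differences between rounds, the minimax regret is attained up to logarithmic factors without knowing the value of the variation.*

### 1.1 Model and Motivation

The loss vectors $\ell_t\in[0,1]^k$ are independent, and their distributions are fixed before the game. Their means are $\mu_t$. In round $t$ the player picks $i_t$ and observes $\ell_t(i_t)$. The regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(\mu_t(i_t)-\min_i\mu_t(i)\Big).$$
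For a set $\mathcal E$ of mean sequences, $\mathcal R^*(\mathcal E)$ denotes the minimax expected regret over all environments with means in $\mathcal E$.

A *contraction* is a 1-Lipschitz map $\varphi:[0,1]\to[0,1]$. We call a nonempty set $K\subseteq[0,1]^T$ a **variation class** if $(\varphi(f_t))_{t\le T}\in K$ for every $f\in K$ and every contraction $\varphi$. In words, moving the values closer together cannot make a sequence vary more.

A bound on any of the following defines a convex variation class:

- total variation along a weighted graph on the rounds;
- an $\ell_p$ norm of the increments;
- the Lipschitz constant in any metric on the rounds.

A bound on the number of switches, or on the length of an unknown period, defines a non-convex one.

Let $K_\Delta=K\cap[0,\Delta]^T$ and $\xi\sim N(0,I_T)$. Define
$$\mathrm{Risk}(\Delta)=\inf_{\hat f}\sup_{f\in K_\Delta}\mathbb E\|\hat f(f+\xi)-f\|_2^2,\qquad \Psi=\sup_{0<\Delta\le1}\frac{\mathrm{Risk}(\Delta)}{\Delta}.\tag{2}$$
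For total variation at most $V\le T$, the classical risk bound is of order $\min\{T\Delta^2,\,1+T^{1/3}V^{2/3}\}$. Maximizing its ratio to $\Delta$ gives the familiar $\sqrt T+T^{2/3}V^{1/3}$.

We study $\mathcal R^*(K^k)$, where the mean sequence of each arm lies in $K$. Our lower bound moves only one arm. The result therefore also holds if the arms share one budget, as they do in (1).

For convex $K$, the equivalence has three consequences, each up to logarithmic factors.

- Permuting the rounds does not change the minimax regret, because it does not change $\Psi$.
- Showing the player all the losses in advance does not lower the minimax regret.
- Restricting the benchmark and restricting the environment, which [1] presents as two different ways to weaken the problem, lead to the same rates. Our optimal player simply competes with a weighted family of action sequences.

### 1.2 Our Techniques

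**From regret to denoising.** A player who can compare a moving arm with every constant level can also estimate that arm. Integrating the regret over the level turns it into a squared error. This gives the lower bound for every class at once.

**From denoising to regret.** We draw the environment from a prior and look for a *hint*: a random variable that carries little information about the means but predicts them well. The player never sees the hint, and instead runs EXP4 over the action sequences that it might recommend. Noisy copies of the mean sequence are natural hints. They fall short when the errors they leave are large, rare and scattered.

**Example 1.** *Split the horizon into $T^{2/3}$ equal blocks. Arm 1 always loses $1/2$. Arm 2 loses $1$, except on about $T^{1/3}$ random blocks where it loses $0$. The corresponding class has $\Psi=\tilde O(\sqrt T)$. A bandit player must either inspect the blocks or miss the good ones, and has regret $\Omega(T^{2/3})$.*

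**What convexity gives.** Suppose that the current hint errs in each round with probability about $1/m$. Average $m$ independent copies of its error. By convexity the average stays in the class, and it is now dense with a small amplitude, so it can be denoised. A noisy view of the average removes only a $1/m$ fraction of the error of one copy. However, it also carries only a $1/m$ share of its information about that copy. The two factors cancel, and repeating the step yields a hint of the right price.

**Removing the prior knowledge.** Equality of rates does not by itself provide adaptivity. The following is a pseudorandom version of Example 2 in [1].

**Example 2.** *The losses of arm 2 are the bits of a $j$-wise independent string, where $j=o(T)$. There are few such strings, so the problem is learnable. Yet a player who pulls arm 2 at most $j$ times sees only fair coins.*

For norms of the differences between rounds, we show that such hiding is impossible. Averaging the differences over a prior gives a metric on the rounds. This implies that it is nearly optimal to run a separate bandit algorithm on each cell of a random partition of the rounds. The cells need not be intervals. As in [1], we then use a test inside bins, which either detects that the player is doing badly or bounds the harm. Our bins are runs of consecutive rounds of a cell.

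### 1.3 Related Work

The rate for (1) is due to [6]. Adaptive algorithms for (1) and for the number of changes appear in [1, 4, 8, 20, 21]. Zhang [22] recently adapted to the number of switches of the benchmark against an oblivious adversary. These guarantees are linear in $T$ when the best arm changes by a constant margin in every round. Other parameters have been treated individually, including $L_{p,q}$ variation [10], smoothness [19], periodicity [9], and a given metric on contexts [18]. Baby and Wang [5] compare forecasting with offline smoothing for total variation under full information.

General upper bounds are known. Min and Russo [16] bound the regret by the information needed to describe a good action sequence, and Claim 2.3 is a version of their idea. Foster and Rakhlin [12] reduce contextual bandits to online regression, and obtain matching lower bounds after modifying the class. The upper and lower bounds of [11] differ by an estimation complexity, which here is polynomial in $T$. To our knowledge, none of these determines the rate of every given class. Marinov and Zimmert [14] show that adaptation is impossible for general nested policy classes, and Example 2 is in the same spirit.

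Algorithm 1 borrows random tests at many scales from [4, 8, 21]. Separate rounds for training and testing, and challengers that may follow the main learner, appear in [22] for intervals of time. Our partitions adapt the clusterings of Mettu and Plaxton [15] and of Calinescu, Karloff and Rabani [7]. Closure under contractions is the classical Markov property of Dirichlet forms.

## 2 Competing with Optimal Sequences

Throughout, $T\ge k\ge2$, logarithms are natural, and $\lesssim$ hides an absolute constant. Every variation class contains the constant sequences. Estimating a constant in $[0,T^{-1/2}]$ shows that $\Psi\gtrsim\sqrt T$, and the estimate $\hat f\equiv\Delta/2$ shows that $\Psi\le T/4$.

**Definition 2.1.** *(hint) Let $\mu$ be drawn from a finitely supported prior on $K^k$. A* hint *is a random variable $Z$ that is jointly distributed with $\mu$. Its* price *is the mutual information $I(\mu;Z)$. Its* error *in round $t$ is $e_t(Z)=\mathbb E\|\mu_t-\mu'_t\|_\infty$, where $\mu$ and $\mu'$ are i.i.d. given $Z$. For a sequence $h$ that is a function of $\mu$, we write $v_t(h,Z)=\mathbb E\,\mathrm{Var}(h_t\mid Z)$.*

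### 2.1 Hints from Denoising

The first claim produces hints, and the second turns them into a player.

**Claim 2.2.** *Let $f$ be a finitely supported random element of $K_\Delta$, and let $Y=f+\xi$. Then $\mathbb E\|f-\mathbb E[f\mid Y]\|_2^2\le\Delta\Psi$ and $I(f;Y)\le\Delta\Psi$.*

**Claim 2.3.** *Suppose that for every finitely supported prior there are a partition $U_1,U_2,\dots$ of $[T]$ and hints $Z_1,Z_2,\dots$ with*
$$\sum_j\Big(\sqrt{2k|U_j|\,I(\mu;Z_j)}+2\sum_{t\in U_j}e_t(Z_j)\Big)\le G .$$
*Then $\mathcal R^*(K^k)\le G+4$.*

Convexity enters only through the next lemma, which improves a given hint.

**Lemma 2.4.** *Let $K$ be convex, let $h\in K_b$ be a function of $\mu$, and let $Z$ be a hint. Suppose that $v\le v_t(h,Z)\le2v$ for all $t$ in a nonempty set $S$, and that $128\Psi/|S|\le\Delta\le v/b$. Set $m=\lceil b^2/v\rceil$. Then there is a random variable $Y$ with*
$$I(\mu;Y\mid Z)\le\frac{\Delta\Psi}{m},\qquad \sum_{t\in S}\big(v_t(h,Z)-v_t(h,(Z,Y))\big)\ge\frac{|S|v}{4m}.$$

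**Theorem 2.5.** *For every variation class $K$,*
$$\frac{\Psi}{17}\le\mathcal R^*(K^k)\lesssim k\,T^{1/3}\Psi^{2/3}\log\frac T\Psi .$$
*If $K$ is convex, then*
$$\frac{\Psi}{17}\le\mathcal R^*(K^k)\lesssim k^2\log^4(T)\,\Psi .$$
*The lower bound holds even for a player who sees all the losses in advance.*

*Proof sketch.* We represent each arm by contractions of its mean sequence at dyadic amplitudes. Claim 2.2 then gives the general upper bound. In the convex case, repeated use of Lemma 2.4 on any $n$ rounds gives a hint of price $\tilde O(\Psi^2/n)$, with error $\tilde O(\Psi/n)$ on half of them. This half contributes $\tilde O(\Psi)$ to the regret, and we repeat on the rest. The full proof is in Appendix A. $\square$

### 2.2 Algorithm and Analysis

We turn to an unknown amount of variation. A mean sequence defines the pseudometric $D_\mu(s,t)=\|\mu_s-\mu_t\|_\infty$ on the rounds. Below, all pseudometrics are on $[T]$ and bounded by 1.

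**Definition 2.6.** *(variation parameter) A* variation parameter *is a function $\mathcal V$ from pseudometrics to $[0,\infty]$ that is nondecreasing in every distance and has convex sublevel sets. We write $\mathcal E_V=\{\mu:\mathcal V(D_\mu)\le V\}$.*

Every monotone norm or seminorm of the array $D_\mu$ qualifies, and (1) is one of them. The definition amounts to convexity and closure under contractions, imposed for all numbers of arms at once. Indeed, if $D_\nu\le D_\mu$, then $\mu_t\mapsto\nu_t$ extends to a 1-Lipschitz map in the maximum norm. Also, every $d$ equals $D_\mu$ for $\mu_t=d(t,\cdot)$, which is linear in $d$.

Here the rate has an explicit form with the right dependence on $k$. Using closed balls, let
$$\rho_d(t)=\min\Big\{1,\ \inf\{r>0:\ r^2\,|\mathrm{Ball}_d(t,r)|\ge k\}\Big\},\qquad \Gamma(V)=\sup_{\mathcal V(d)\le V}\ \sum_{t=1}^T\rho_d(t).$$

From now on, a partition $P$ of $[T]$ has a center in every cell, and $c(t)$ is the center of the cell of $t$. Define
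$$\mathrm{cost}(P,d)=\sum_{C\in P}\min\{|C|,\sqrt{k|C|}\}+\sum_t d(t,c(t)).$$

**Claim 2.7.** *For every nonempty convex set $\mathcal D$ of pseudometrics there is a random partition $P$ such that, for all $d\in\mathcal D$,*
$$\mathbb E\,\mathrm{cost}(P,d)\le6\sup_{d'\in\mathcal D}\sum_t\rho_{d'}(t).$$

**Theorem 2.8.** *For every variation parameter and every $V$ with $\mathcal E_V\neq\emptyset$,*
$$\frac{\Gamma(V)}{\log T}\lesssim\mathcal R^*(\mathcal E_V)\lesssim\Gamma(V).$$

For example, suppose that the rounds form a $p$-dimensional torus and arrive in any known order. For total variation along its edges and fixed $p$,
$$\Gamma(V)\asymp\min\big\{T,\ \sqrt{kT}+(kT^2V^p)^{1/(p+2)}\big\}.\tag{3}$$

We now describe the algorithm. For $j=0,\dots,\lceil\log_2T\rceil$, let $\mathcal D_j=\{d:\Gamma(\mathcal V(d))\le2^j\}$. This is a nested union of convex sets, so it is convex. For each nonempty $\mathcal D_j$ we draw a partition $P_j$ from Claim 2.7.

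A *channel* is a pair $\chi=(i,L)$, where $P_i$ is one of these partitions and $L\le T$ is a power of two. There are $J\lesssim\log^2T$ channels. The algorithm works in epochs. To form the *bins* of $(i,L)$ in an epoch, list the remaining rounds of each cell of $P_i$ in order, cut the list into runs of length $L$, and drop an incomplete last run. Set $\kappa=c_0(J+1)\log T$. Here and below, $c_0$ and $c_1$ are large absolute constants. All learners are copies of EXP3-IX [17].

---

**Algorithm 1.** For $B=\sqrt{kT},\,2\sqrt{kT},\,4\sqrt{kT},\dots$, and for each partition $P_j$ in turn, run one epoch.

**(Setup)** Start a *base learner* on each cell of $P_j$. Mark each bin of length $L$ independently with probability $q_L=\min\{1,B\sqrt{L/k}/T\}$. On each marked bin start a *challenger* with $k+1$ options: the $k$ arms, and following the base learner.

**(Play)** In each round $t$:

1. Let $a_t$ be the arm proposed by the base learner. Let $y_t^\chi$ be the arm proposed by the challenger of channel $\chi$, if there is one.
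2. Draw $z_t$ uniformly from $\{0\}\cup\{\text{channels}\}$. If $z_t=\chi$ and $t$ is in a marked bin of $\chi$, play $y_t^\chi$. Otherwise play $a_t$.
3. Feed the loss $\ell_t(a_t)\mathbf 1\{z_t=0\}$ to the base learner, and $\ell_t(y_t^\chi)\mathbf 1\{z_t=\chi\}$ to each challenger.

**(Test)** When a marked bin $A$ of $\chi=(i,L)$ ends, *flag* it if
$$\hat G_A=(J+1)\sum_{t\in A}\Big(\ell_t(a_t)\mathbf 1\{z_t=0\}-\ell_t(y_t^\chi)\mathbf 1\{z_t=\chi\}\Big)\ge2\kappa\sqrt{kL}.$$
Let $\hat W_\chi$ be $\sqrt{kL}/q_L$ times the number of marked bins of $\chi$ flagged so far. End the epoch if $\hat W_\chi>(2+c_1\log T)B$.

---

**Theorem 2.9.** *Fix any variation parameter. In every environment, with $V=\mathcal V(D_\mu)$ unknown to the player, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_T\lesssim\log^6(T)\,\Gamma(V)\lesssim\log^7(T)\,\mathcal R^*(\mathcal E_V).$$

*Proof sketch.* A flagged bin proves that the base learners have regret there. Hence an epoch whose partition has cost at most $B$ is never ended. While an epoch lasts, few bins would be flagged, so the base learners nearly match the best arm of every cell of every partition. The full proof is in Appendix C. $\square$

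# Supplementary Material

## A Analysis of the Reduction to Denoising

*Proof of Claim 2.2.* Let $\mathrm{mmse}(\gamma)=\mathbb E\|f-\mathbb E[f\mid\sqrt\gamma f+\xi]\|_2^2$. For $0<\gamma\le1$ we have $\sqrt\gamma f\in K_{\sqrt\gamma\Delta}$. A Bayes risk is at most the minimax risk, so $\gamma\cdot\mathrm{mmse}(\gamma)\le\sqrt\gamma\,\Delta\Psi$. Taking $\gamma=1$ gives the first bound. The second follows from the identity $I(f;Y)=\frac12\int_0^1\mathrm{mmse}(\gamma)\,d\gamma$ of [13]. $\square$

*Proof of Claim 2.3.* Run EXP4 [3] with importance-weighted losses on a set $U$ of rounds, with rate $\eta$ and initial weights $P$ on the action sequences $\pi\in[k]^U$. The standard exponential-weights bound states that, in every environment and for every distribution $Q$,
$$\mathbb E\sum_{t\in U}\mu_t(i_t)\le\mathbb E_{\pi\sim Q}\sum_{t\in U}\mu_t(\pi_t)+\frac{\mathrm{KL}(Q\|P)}{\eta}+\frac{\eta k|U|}{2}.\tag{4}$$

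Given a prior and a hint $Z$, let $\pi_t=\arg\min_i\mu'_t(i)$. Take $P$ to be the law of $\pi$, and $Q$ its law given $\mu$. The prior average of $\mathrm{KL}(Q\|P)$ is $I(\mu;\pi)\le I(\mu;Z)$. Also,
$$\mu_t(\pi_t)-\min_i\mu_t(i)\le2\|\mu_t-\mu'_t\|_\infty.$$
Use one copy of EXP4 for each $U_j$ and tune its rate. The regret bound from (4), averaged over the prior, is then at most $G+1$.

Let $\mathcal N\subseteq K^k$ be a finite $1/T$-net in the maximum norm. For a player $\mathcal A$ and $\nu\in\mathcal N$, let $r(\mathcal A,\nu)$ be the worst expected regret over environments whose means are within $1/T$ of $\nu$. Apply (4) in those environments with the $Q$ of $\nu$. This shows that for every prior on $\mathcal N$, some player has average $r$ at most $G+3$. Since $\mathcal N$ is finite, the minimax theorem gives a finite mixture of these players with $\max_\nu r\le G+4$. $\square$

*Proof of Lemma 2.4.* Write $v_t=v_t(h,Z)$. Since $v\le b^2/4$, we have $\Delta\le1$ and $m\le2b^2/v$. Define $\delta>0$ by $\delta^2=m\Delta^2/(8v)$. Then $\delta\le1$.

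Take $m$ i.i.d. triples $(Z^j,\mu^j,\mu'^j)$, of which the first is $(Z,\mu,\mu')$. Let $h^j$ and $h'^j$ be the corresponding values of $h$. Set
$$X=\frac{\delta}{2m}\sum_{j=1}^m(h^j-h'^j).$$
Let $F$ be $X$ with each coordinate clipped to $[-\Delta/2,\Delta/2]$. Let $Y=F+\xi$ with independent noise, and let $\hat F=\mathbb E[F\mid Y]$.

The sequence $\frac12+X/\delta$ is the average of the $2m$ sequences $h^j$ and $1-h'^j$. It lies in $K$ by convexity. The sequence $F+\Delta/2$ is its image under a contraction, and so lies in $K_\Delta$. Claim 2.2 gives
$$I(F;Y)\le\Delta\Psi,\qquad \mathbb E\|F-\hat F\|_2^2\le\Delta\Psi.\tag{5}$$

*The price.* The triples are independent, so their mutual informations with $Y$ sum to at most $I(F;Y)$. These informations are equal by symmetry. Hence $I(\mu;Y\mid Z)\le I((Z,\mu,\mu');Y)\le\Delta\Psi/m$.

*Predicting $X$.* For $t\in S$,
$$\sigma_t^2:=\mathbb EX_t^2=\frac{\delta^2v_t}{2m}\in\Big[\frac{\Delta^2}{16},\frac{\Delta^2}8\Big].$$
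The summands of $X_t$ are independent and centered. Their squares are at most $(\delta b/2m)^2\le\sigma_t^2/2$, so $\mathbb EX_t^4\le4\sigma_t^4$. Since $|X_t-F_t|\le X_t^2/(2\Delta)$, we get $\mathbb E(X_t-F_t)^2\le\sigma_t^4/\Delta^2\le\sigma_t^2/8$. Using (5) and $2\Delta\Psi\le|S|\Delta^2/64$,
$$\sum_{t\in S}\mathbb E(X_t-\hat F_t)^2\le\frac14\sum_{t\in S}\sigma_t^2+2\Delta\Psi\le\frac12\sum_{t\in S}\sigma_t^2.\tag{6}$$

*Predicting $h$.* Let $r_t=h_t-\mathbb E[h_t\mid Z]$ and $r'_t=h'_t-\mathbb E[h_t\mid Z]$. The triples are exchangeable, so
$$\mathbb E[\hat F_tX_t]=\tfrac\delta2\,\mathbb E[\hat F_t(r_t-r'_t)].$$
Swap $\mu^j$ with $\mu'^j$ for all $j$, and negate $\xi$. This preserves the joint law and negates $F$, $Y$ and $\hat F$. Therefore $\mathbb E[\hat F_tr'_t]=-\mathbb E[\hat F_tr_t]$, and $\mathbb E[\hat F_tX_t]=\delta\,\mathbb E[\hat F_tr_t]$.

The predictor $\mathbb E[h_t\mid Z]+\hat F_t/\delta$ is a function of $(Z,Y)$. Its mean squared error is
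$$v_t-\frac{2\,\mathbb E[\hat F_tX_t]-\mathbb E\hat F_t^2}{\delta^2}=v_t-\frac{\sigma_t^2-\mathbb E(X_t-\hat F_t)^2}{\delta^2}.$$
By (6), the total decrease over $S$ is at least $\sum_{t\in S}\sigma_t^2/(2\delta^2)\ge|S|v/(4m)$. $\square$

*Proof of Theorem 2.5.*

**The lower bound.** Take a player with worst-case expected regret $R$, and fix $\Delta$. Given $Y=f+\xi$ with $f\in K_\Delta$, we construct an estimate of $f$.

Let $\Phi$ be the standard normal distribution function. On $[0,1]$ it is a contraction with derivative at least $0.24$. For each $s\in[0,\Delta]$, run the player on the losses
$$\ell_t(1)=\mathbf 1\{Y_t>0\},\qquad \ell_t(i)=\Phi(s)\quad(i\ge2).$$
Arm 1 has means $\Phi(f_t)$, so this environment is in $K^k$. The whole loss table is known from $Y$, and the player may be shown all of it.

Let $\hat f_t$ be the measure of the set of $s$ for which $i_t\ne1$. Let $W_t$ be the set of $s$ for which $i_t$ is suboptimal. Arm 1 is suboptimal exactly when $s<f_t$, so $|W_t|\ge|\hat f_t-f_t|$. Thus
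$$\int_0^\Delta\mathcal R_T\,ds\ \ge\ 0.24\sum_t\int_{W_t}|s-f_t|\,ds\ \ge\ 0.06\sum_t|W_t|^2\ \ge\ 0.06\,\|\hat f-f\|_2^2 .$$
Taking expectations gives $\mathrm{Risk}(\Delta)\le17\Delta R$.

**Features.** Consider the scales $b=1,\frac12,\frac14,\dots$, ending with the first that is at most $\Psi/T$. There are $\Lambda\lesssim\log(T/\Psi)$ scales. For each arm $i$ and scale $b$, define two *features*:
$$h_t=\tfrac b2\big(1+\cos(\mu_t(i)/b)\big)\qquad\text{and}\qquad h_t=\tfrac b2\big(1+\sin(\mu_t(i)/b)\big).$$
Both lie in $K_b$. There are $N=2k\Lambda$ features, and we write $b_h$ for the scale of $h$.

If $u=|\mu_t(i)-\mu'_t(i)|$ lies in $[b,2b]$, the squared differences of these two features sum to $b^2\sin^2(u/2b)\ge bu/9$. Since $\mathbb E(h_t-h'_t)^2=2v_t(h,Z)$, every hint satisfies
$$e_t(Z)\le\frac\Psi T+18\sum_h\frac{v_t(h,Z)}{b_h}.\tag{7}$$

**The general upper bound.** Let $\delta=(\Psi/T)^{1/3}$. Let $Z$ consist of $\delta h+\xi^h$ for all features $h$, with independent standard Gaussian noises. By Claim 2.2,
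$$I(\mu;Z)\le\sum_h\delta b_h\Psi\le4k\delta\Psi,\qquad\sum_tv_t(h,Z)\le\frac{b_h\Psi}\delta.$$
By (7), Claim 2.3 applies with the single set $[T]$ and
$$G=k\sqrt{8T\delta\Psi}+2\Psi+36N\Psi/\delta\lesssim k\Lambda\,T^{1/3}\Psi^{2/3}.$$

**The convex upper bound.** Fix a prior and a set $U$ of $n\ge1$ rounds. Set $\Delta=256N\Lambda\Psi/n$. We construct a hint with
$$I(\mu;Z)\le32N^2\Lambda^2\Delta\Psi,\qquad e_t(Z)\le19N\Delta\ \text{ for at least half of the }t\in U.\tag{8}$$

Start with a constant hint. Call $t\in U$ *open* if $v_t(h,Z)>b_h\Delta$ for some feature $h$. If at most half of $U$ is open, we stop, and (7) gives the second part of (8).

Otherwise, note that the ratios $v_t(h,Z)/b_h$ that exceed $\Delta$ fall into at most $\Lambda$ dyadic ranges. So there are a feature $h$, a number $v\ge b_h\Delta$ and a set $S\subseteq U$ with
$$|S|\ge\frac n{2N\Lambda},\qquad v\le v_t(h,Z)\le2v\ \text{ on }S.$$
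Lemma 2.4 applies. Replace $Z$ by $(Z,Y)$ and repeat.

To bound the total price, consider the potential
$$\sum_h\sum_{t\in U}\log\max\Big\{1,\frac{2v_t(h,Z)}{b_h\Delta}\Big\}\ \in\ [0,Nn\Lambda].$$
No term increases in a step. For $x\ge2$ and $0\le x'\le x$ we have $\log x-\log\max\{1,x'\}\ge(x-x')/(2x)$. By Lemma 2.4, a step with parameter $m$ therefore lowers the potential by at least
$$\frac1{4v}\cdot\frac{|S|v}{4m}\ge\frac{n}{32N\Lambda m}.$$
Since $m\le2/\Delta$, the process stops. The sum of $1/m$ over its steps is at most $32N^2\Lambda^2$. Each step adds at most $\Delta\Psi/m$ to the price, which proves (8).

Apply (8) to $U=[T]$, let $U_1$ be the rounds with small error, and continue with the remaining rounds. This gives at most $1+\log_2T$ sets. The contribution of each set to $G$ in Claim 2.3 is
$$\lesssim\sqrt{kN^3\Lambda^3}\,\Psi+N^2\Lambda\Psi\lesssim k^2\Lambda^3\Psi .$$
Summing over the sets completes the proof. $\square$

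## B Analysis of the Explicit Rate

Fix $d$ and write $\rho_t=\rho_d(t)$. If $\rho_t<1$, then $|\mathrm{Ball}(t,\rho_t)|\ge k/\rho_t^2$. If $0<r<\rho_t$, then $|\mathrm{Ball}(t,r)|<k/r^2$. Also $\rho_t\le\rho_s+d(s,t)$, because the ball of that radius around $t$ contains $\mathrm{Ball}(s,\rho_s)$.

*Proof of Claim 2.7.* Scan the rounds in increasing order of $\rho_t$. Make $t$ a center if no existing center is within distance $4\rho_t$. Then assign every round to its nearest center.

Distinct centers satisfy $d(c,c')>4\max\{\rho_c,\rho_{c'}\}$. Hence the cell $C$ of $c$ contains $\mathrm{Ball}(c,\rho_c)$, and $\min\{|C|,\sqrt{k|C|}\}\le\rho_c|C|$.

Every $t$ has a center $c'$ with $d(t,c')\le4\rho_t$ and $\rho_{c'}\le\rho_t$. So $d(t,c(t))\le4\rho_t$. If $c(t)\ne c'$, then $4\rho_{c(t)}<d(c(t),c')\le8\rho_t$. In either case $\rho_{c(t)}\le2\rho_t$. Altogether, $\mathrm{cost}(P,d)\le6\sum_t\rho_t$.

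There are finitely many partitions, the cost is affine in $d$, and $\mathcal D$ is convex. The minimax theorem gives the claim. $\square$

*Proof of Theorem 2.8.* For the upper bound, draw $P$ from Claim 2.7 with $\mathcal D=\{d:\mathcal V(d)\le V\}$. On each cell $C$ run the algorithm of [2], whose expected regret against any fixed arm is $O(\sqrt{k|C|})$. The best arm of round $c(t)$ has regret at most $2D_\mu(t,c(t))$ in round $t$. The total is therefore $\lesssim\mathbb E\,\mathrm{cost}(P,D_\mu)\le6\Gamma(V)$.

For the lower bound, fix $d$ with $\mathcal V(d)\le V$. Let $\epsilon=1/(64H_T)$, where $H_T=\sum_{j\le T}1/j$.

*Clusters.* Draw $\beta$ uniformly from $[1/8,1/4]$, and draw a uniform ordering of the rounds. Assign $t$ to the first $c$ with $d(t,c)\le\beta\rho_c$. The cluster $C$ of $c$ has fewer than $16k/\rho_c^2$ members, each with $\rho_t\le5\rho_c/4$. Therefore
$$\sum_{t\in C}\rho_t^2\le25k.\tag{9}$$

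We claim that $A=\mathrm{Ball}(t,\epsilon\rho_t)$ lies in one cluster with probability at least $1/2$. Let $\alpha_c$ and $\alpha'_c$ be the minimum and maximum of $d(s,c)/\rho_c$ over $s\in A$. If $A$ is split, the first $c$ with $\alpha_c\le\beta$ has $\beta<\alpha'_c$.

If $\alpha_c\le1/4$, then $\rho_t\le5\rho_c/4+\epsilon\rho_t$. Hence $\rho_t\le2\rho_c$ and $\alpha'_c-\alpha_c\le4\epsilon$, so $\beta\in[\alpha_c,\alpha'_c)$ has probability at most $32\epsilon$. Given this event, the round with the $j$-th smallest $\alpha_c$ is first with probability at most $1/j$. The probability of a split is thus at most $32\epsilon H_T=1/2$.

Let $w_t$ be the smaller of $\epsilon\rho_t$ and the distance from $t$ to the complement of its cluster. Fix an outcome with $\sum_tw_t\ge\frac\epsilon2\sum_t\rho_t$.

*Environment.* Give each cluster $C$ an independent uniform arm $a_C$. For $t\in C$ use Bernoulli losses with means
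$$\mu_t(i)=\tfrac12-w_t\mathbf 1\{i=a_C\}.$$
Within a cluster, $w$ is 1-Lipschitz. For $s$ and $t$ in different clusters, $w_s,w_t\le d(s,t)$. So $D_\mu\le d$ and $\mu\in\mathcal E_V$.

Fix $C$ and the arms of the other clusters. Let $\mathbb P_a$ be the law of the game when $a_C=a$, and let $\mathbb P_0$ be its law when all means in $C$ are $1/2$. By the chain rule and (9),
$$\frac1k\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac4k\sum_a\sum_{t\in C}w_t^2\,\mathbb P_0(i_t=a)\le100\epsilon^2 .$$
By Pinsker's inequality, in each round of $C$ the player chooses $a_C$ with probability at most $1/k+\sqrt{50}\,\epsilon\le5/8$. The expected regret is at least $\frac38\sum_tw_t\ge\frac{3\epsilon}{16}\sum_t\rho_t$. Take the supremum over $d$. $\square$

*Proof of (3).* Consider the box of side $u$ with corner $t$. By Markov's inequality, $\rho_t$ is at most $\sqrt{2k/u^p}$ plus twice the average distance from $t$ to the rounds of this box. By the triangle inequality, these averages sum over $t$ to at most $uV$. Optimizing $T\sqrt{2k/u^p}+2uV$ over $u$ gives the upper bound.

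For the lower bound, give each edge length $V/(pT)$ and truncate the path metric at 1. A ball of radius $r<1$ then has at most $\min\{T,(1+2prT/V)^p\}$ rounds, which gives the stated order. $\square$

## C Analysis of Algorithm 1

We use the following guarantee of EXP3-IX with decreasing learning rates [17, Theorem 1]. With $k'$ options and any losses in $[0,1]$, its regret against the best option over the first $n$ rounds is $O(\sqrt{k'n}\log(k'/\delta))$ with probability at least $1-\delta$.

Condition on the partitions. Write $\mathrm{cost}_j=\mathrm{cost}(P_j,D_\mu)$ and $\mathrm{cost}_*=\min_j\mathrm{cost}_j$.

**Lemma C.1.** *Consider an epoch with parameters $B$ and $P_j$. Given the past, the following hold with probability at least $1-T^{-2}$.*

*(1) If $\mathrm{cost}_j\le B$, the test does not end the epoch.*

*(2) The regret in the epoch is $\lesssim\kappa\,(\mathrm{cost}_*+B\log^2T)$.*

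*Proof.* For the analysis, continue all learners to round $T$, and run a challenger and the test on every bin, marked or not. The inputs of the learners do not depend on the marks. So the marks are independent of all proposals and flags.

*The good event.* Proposals are fixed before $z_t$ and $\ell_t$ are drawn. We apply the guarantee of EXP3-IX, Azuma's inequality and a union bound. For every learner, with proposals $x_t$, and every initial segment $A$ of its rounds,
$$\sum_{t\in A}\mu_t(x_t)\le\min_a\sum_{t\in A}\mu_t(a)+\kappa\sqrt{k|A|}.\tag{10}$$
For a challenger of $\chi$ we also have
$$\sum_{t\in A}\mathbf 1\{z_t=\chi\}\big(\mu_t(y_t^\chi)-\mu_t(a_t)\big)\le\frac{\kappa\sqrt{k|A|}}{J+1},\tag{11}$$
$$\Big|\hat G_A-\sum_{t\in A}\big(\mu_t(a_t)-\mu_t(y_t^\chi)\big)\Big|\le\kappa\sqrt{k|A|}.\tag{12}$$
Inequality (11) uses the option of following the base learner.

For $\chi=(i,L)$, let $W_\chi$ be $\sqrt{kL}$ times the number of its bins flagged so far, marked or not. If $q_L=1$, then $\hat W_\chi=W_\chi$. Otherwise $\sqrt{kL}/q_L=kT/B\le B$. Chernoff bounds for the marks give, at all times,
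$$\tfrac12W_\chi-c_1B\log T\le\hat W_\chi\le2W_\chi+c_1B\log T,\tag{13}$$
$$\sqrt{kL}\cdot\#\{\text{marked bins of }\chi\}\le(2+c_1\log T)B.\tag{14}$$
For large $c_0$ and $c_1$, (10)–(14) hold together with probability at least $1-T^{-2}$. Assume that they do.

*Proof of (1).* By (10), the regret of the proposals $a_t$ against the optimal sequence is at most $\kappa\,\mathrm{cost}_j$. By (12), their regret on a flagged bin is at least $\kappa\sqrt{kL}$. Regret is nonnegative in every round, and the bins of a channel are disjoint. So $W_\chi\le\mathrm{cost}_j\le B$, and by (13) the threshold is never exceeded.

*Proof of (2).* Discard the last round of the epoch, at a cost of 1. Up to that point no threshold is exceeded, so (13) gives $W_\chi\lesssim B\log T$ for all $\chi$.

Let $P_i$ attain $\mathrm{cost}_*$. We claim that every completed bin $A$ of $P_i$ and every arm $a$ satisfy
$$\sum_{t\in A}\big(\mu_t(a_t)-\mu_t(a)\big)\le4\kappa\sqrt{k|A|}+8\kappa\sum_{A'}\sqrt{k|A'|},\tag{15}$$
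where $A'$ ranges over the flagged bins of $P_i$ contained in $A$. If $A$ is not flagged, this follows from (10) and (12). If $|A|=1$, it is trivial. Otherwise, apply induction to the two halves of $A$, which are also bins. Their leading terms sum to less than $8\kappa\sqrt{k|A|}$, which is the term of $A$ itself.

The rounds of a cell $C$ played so far in the epoch form a disjoint union of completed bins of distinct lengths. The square roots of these lengths sum to at most $3.5\sqrt{|C|}$. Apply (15) with the best arm of the center of $C$, or use the trivial bound $|C|$ if $|C|<k$. Summing over the cells, the regret of the proposals $a_t$ is at most
$$14\kappa\,\mathrm{cost}_*+8\kappa\sum_LW_{(i,L)}\lesssim\kappa\,(\mathrm{cost}_*+B\log^2T).$$
By (11) and (14), playing the challengers adds $\lesssim\kappa B\log T$. $\square$

*Proof of Theorem 2.9.* There are at most $T$ epochs, so Lemma C.1 holds for all of them with probability at least $1-1/T$. By subadditivity, $\sqrt{kT}\le\mathrm{cost}_*\le2T$. By part (1), $B$ never exceeds $2\,\mathrm{cost}_*$.

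There are $O(\log T)$ values of $B$, and each is used in $O(\log T)$ epochs. Summing part (2) gives
$$\mathcal R_T\lesssim\kappa\log^3(T)\,\mathrm{cost}_*\lesssim\log^6(T)\,\mathrm{cost}_* .$$
The failure event adds at most 1 in expectation.

Finally, let $j$ be the least index with $\Gamma(V)\le2^j$. Then $D_\mu\in\mathcal D_j$, and Claim 2.7 gives $\mathbb E\,\mathrm{cost}_*\le6\cdot2^j\le12\Gamma(V)$. The second inequality of the theorem follows from Theorem 2.8. $\square$

## D The Role of Convexity

We make the two examples precise. In both, $k=2$.

**Claim D.1.** *For every large cube $T$ there is a variation class with $\Psi\lesssim\sqrt{T\log T}$ and $\mathcal R^*(K^2)\gtrsim T^{2/3}$. Thus the general upper bound of Theorem 2.5 is attained up to logarithmic factors.*

*Proof.* Let $T=r^3$, and split $[T]$ into $r^2$ blocks of length $r$. Let $K$ consist of the sequences that are constant on a union of at most $2r$ blocks and constant on its complement.

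The zero estimate, the sample mean, and least squares over the $e^{O(r\log T)}$ planes that cover $K$ give
$$\mathrm{Risk}(\Delta)\lesssim\min\{T\Delta^2,\ 1+r^2\Delta^2,\ r\log T\}.$$
Hence $\Psi\lesssim\sqrt{T\log T}$.

Use the losses of Example 1, and make each block good independently with probability $1/r$. Given the past, let $p$ be the probability that the player pulls arm 2 at least once in the next block. It does not depend on whether that block is good. The expected regret in the block is at least
$$\frac p2\Big(1-\frac1r\Big)+\frac{1-p}{r}\cdot\frac r2\ge\frac14.$$
More than $2r$ blocks are good with probability at most $e^{-r/3}$. So $\mathcal R^*(K^2)\ge r^2/4-Te^{-r/3}$. $\square$

**Claim D.2.** *There are nested variation classes $K^{(1)}\subseteq K^{(2)}\subseteq\cdots$ whose minimax regret is $o(T)$ whenever the index is $o(T)$, with the following property. Every player with $o(T)$ regret in stationary environments has regret $\Omega(T)$ on $K^{(j)}$ for some $j=o(T)$.*

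*Proof.* By the Gilbert–Varshamov bound, there is a set $X_j\subseteq\{0,1\}^T$ with $\log|X_j|\lesssim j\log(eT/j)$, whose uniform distribution has $j$-wise independent fair bits. Let $K^{(j)}$ consist of all images of members of $X_1\cup\dots\cup X_j$ under contractions. The best arm is a Boolean function of the current bits of two such strings. So (4) gives regret $\lesssim\sqrt{Tj\log(eT/j)}$.

Suppose that a player has regret at most $B$ in stationary environments, where $1\le B=o(T)$. Set $j=\lceil8B\rceil$, and let arm 1 always lose $1/4$. If the losses of arm 2 are fair coins, the player pulls it at most $j$ times with probability at least $1/2$.

This event has the same probability when the losses of arm 2 are the bits of a uniform $x\in X_j$. By Chebyshev's inequality, $x$ has at least $T/3$ zeros with probability at least $1-9/T$. When both events occur, the regret is at least $(T/3-j)/4$. Some fixed $x$ therefore causes linear expected regret. $\square$

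## E Discussion and Conclusion

For a fixed number of arms, one offline quantity decides whether a variation class admits sublinear regret, and for convex classes it determines the rate. For every monotone norm of the differences between rounds, that rate can be attained without knowing the amount of variation.

The results have several limits. Our players are obtained through the minimax theorem, and we make no claim about running time. Algorithm 1 knows the horizon and how variation is measured, and its analysis needs an oblivious environment. Classes defined by higher-order differences are not closed under contractions, and are not covered. We did not optimize the logarithmic factors, or the factor $k^2$ in Theorem 2.5. We also do not know whether prior knowledge can be removed for every nested family of convex variation classes, beyond those given by Definition 2.6.
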